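# Basis Paths Determine the VC Dimension of Every ReLU Architecture up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A ReLU network with $m$ edges and $H$ hidden nodes has $m-H$ basis paths. This paper shows that these paths govern how many points the network can shatter. Weight each basis path by one plus the logarithm of the number of ways to continue it from its defining edge to the output, and let $\Gamma$ be the total weight. For every directed acyclic graph with one output, the VC dimension and the pseudo-dimension both equal $\Gamma$ up to factors polylogarithmic in $m-H$. Earlier nearly tight bounds concern specially designed or fully connected graphs. The present bounds make no assumption on depth, width, sparsity or layer-skipping edges.

## 1 Introduction

A ReLU network is invariant under positive rescaling of its hidden nodes. Meng et al. [1] therefore proposed to train the values of $m-H$ basis paths instead of the weights. Zhu, Meng, Chen and Ma [2] gave a graph-theoretic account of these paths for a class of networks with layer-skipping edges, and asked what role they play in learning. Later work studied the rank of the path parametrization on general graphs [3] and the dimension of the function space of fully connected networks [4]. This paper asks what basis paths say about the amount of data needed for learning. In distribution-free classification, that amount is governed by the VC dimension [5].

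The dependence of the VC dimension on the architecture is a classical question [6,7]. For piecewise linear networks with $m$ edges and depth $L$, it is $O(m^2)$ [8] and $O(mL\log m)$ [11]. Particular graphs attain $\Omega(m^2)$, $\Omega(mL)$ and $\Omega(mL\log(m/L))$ [9,10,11]. The memorization bounds of [12,13] assume fully connected layers. These results describe the extreme cases, but they do not determine the VC dimension of a given graph, such as a pruned network with skip edges. To my knowledge, no such determination was known.

Let $P(v)$ be the number of paths from node $v$ to the output, let $d^-(v)$ be the in-degree of $v$, and put

$$\Gamma(G)=1+\sum_{v\text{ not an input}}\bigl(d^-(v)-1\bigr)\bigl(1+\log_2P(v)\bigr),\qquad \ell=\log_2\bigl(2(m-H)\bigr).$$

Theorem 1 gives absolute constants $c,C>0$ such that, for every graph,

$$c\,\Gamma(G)/\ell^{8}\le \operatorname{VCdim}(G)\le\operatorname{Pdim}(G)\le C\,\Gamma(G)\,\ell^{2}.$$

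The paper makes three contributions. 1) The upper bound replaces depth by the logarithm of a path count, which improves the bound of [11] by a factor nearly linear in $m$ on some graphs. 2) The lower bound holds on every graph. Its main ingredient is a way to use a $1/\operatorname{polylog}$ fraction of the basis paths of any subnetwork simultaneously as memory. 3) The VC dimension of any architecture can consequently be approximated within a polylogarithmic factor in polynomial time.

Several ideas are borrowed. Successive polynomial sign counts, and storing many bits in one weight, come from [9,10,11]. Iterated tent maps appear in [14], and heavy paths in [15]. Ear decompositions are classical.

## 2 Basic Knowledge

### 2.1 Networks and shattering

Throughout, $\sigma(y)=\max(y,0)$, and $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1** (network) A network graph $G$ is a finite directed acyclic graph with at least one edge, no parallel edges, and a unique sink $o$. Its sources are the inputs, $o$ is the output, and the other nodes are hidden. It has $n$ nodes, $m$ edges and $H$ hidden nodes. Each non-input node forms a *pre-activation*, which is a bias plus a weighted sum of the outputs of its predecessors. Hidden nodes then apply $\sigma$. Weights and biases are arbitrary reals.

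**Definition 2** (shattering) Points $x_1,\dots,x_N$ are shattered with thresholds $c_1,\dots,c_N$ if the network functions $f$ realize all $2^N$ truth patterns of the inequalities $f(x_i)>c_i$. The largest such $N$ is $\operatorname{Pdim}(G)$. The largest such $N$ with all $c_i=0$ is $\operatorname{VCdim}(G)$.

**Property 1** If its pre-activation $p$ is bounded, a hidden node can supply any one of $p$, $\max(p,a)$ and $\min(p,a)$ to its successors. Indeed, each is an affine function of a single ReLU, and the successors can absorb that affine function.

In all constructions, unmentioned edges have weight zero. The shattered points lie on a curve $x(t)$ that does not depend on the labels. It is convenient to regard the inputs as nodes fed by a virtual source $s$ with output $t$.

### 2.2 Basis path set

**Definition 3** (basis paths) Choose one incoming *skeleton* edge at each hidden node. This leaves $\beta=m-H$ *free* edges. For each free edge $e$, form a path $p_e$ that follows skeleton edges from an input to the tail of $e$, crosses $e$, and continues in any way to $o$. Let $B=\{p_e\}$.

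The following lemma is a version of the skeleton construction in [1].

**Lemma 1** The edge-incidence vector of every input-output path is a unique integer combination of those of the paths in $B$.

**Proof:** Incidence vectors satisfy flow conservation at hidden nodes. In reverse topological order, conservation determines the skeleton coordinates from the free coordinates. On the free coordinates, ordered by their heads, the vectors of $B$ form a unitriangular matrix. ∎

Thus $B$ is a basis path set in the sense of [2]. The path $p_e$ has $P(\operatorname{head}e)$ possible continuations, and

$$\Gamma(G)=\sum_{p_e\in B}\bigl(1+\log_2P(\operatorname{head}e)\bigr).$$

### 2.3 Diamond depth

**Definition 4** (diamond depth) A *diamond* is a pair of distinct, internally disjoint paths with the same ends. A *chain* is a sequence of diamonds joined in series by paths, possibly of length zero. The depth $\kappa(v)$ is the largest $k$ for which there are nodes $v=v_0,\dots,v_k$ with at least two paths from each $v_{i-1}$ to $v_i$.

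Two distinct paths with the same ends contain a diamond. Hence a chain of $\kappa(v)$ diamonds starts at $v$. Depth does not increase along edges, and $\kappa(v)<\beta$. Let $b_k$ count the free edges whose heads have depth at least $k$, and put $\Lambda=\sum_{k\ge0}b_k$.

**Lemma 2** (a) $\kappa(v)\le\log_2P(v)\le2\kappa(v)\log_2n$. Hence $\Lambda\le\Gamma\le2\Lambda\log_2n$.

(b) In proving the lower bound, we may assume $n\le5\beta$.

**Proof:** (a) The first inequality is immediate. For the second, walk along a path from $v_0=v$. Let $v_{i+1}$ be the first node of the walk that can be reached from $v_i$ in two ways. The at most $\kappa(v)$ edges by which the walk enters $v_1,v_2,\dots$ determine it. So $P(v)\le(m+1)^{\kappa(v)}\le n^{2\kappa(v)}$.

(b) Call a hidden node *thin* if its in-degree and out-degree are one. Contract edges between thin nodes. This preserves $\beta$ and $\Gamma$, and the original graph simulates the contracted one. Now

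$$\beta=1+\sum_{v\text{ not an input}}(d^-(v)-1)=\#\text{inputs}+\sum_{v\ne o}(\text{out-degree}(v)-1),$$

so at most $2\beta$ nodes are not thin. At most $3\beta$ edges leave these nodes, and each thin node is entered by one such edge. ∎

## 3 Upper Bound from the Basis Path Set

We use the following form of Warren's theorem [16,8]: $q$ real polynomials of degree at most $\Delta\ge1$ in $w$ variables realize at most $(8e\Delta q)^w$ sign vectors in $\{-,0,+\}^q$.

**Lemma 3** $\operatorname{Pdim}(G)\le C\Lambda\ell^2$.

**Proof:** Call $o$ and all nodes of in-degree at least two *junctions*. There are at most $\beta$ of them. Trace each edge $e$ entering a junction backward to the first junction or input, denoted $r(e)$.

On a bounded interval, every composition of scalar affine maps and ReLUs has the form $a+\gamma\operatorname{med}(l,y,u)$, where $\operatorname{med}$ is the median and $l\le u$. On a finite sample, we may therefore enlarge the function class by giving each junction $v$ the pre-activation

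$$a_v+\sum_{e\text{ entering }v}\gamma_e\operatorname{med}\bigl(l_e,h_{r(e)},u_e\bigr)$$

with independent parameters. Here $h_r$ is the output of $r$. The junctions of depth at least $k$ have at most $7b_k$ parameters in total.

Let $\pi(v)$ count the junctions of depth $\kappa(v)$ that reach $v$, including $v$. Group the junctions into *rounds* according to $(\kappa(v),\lfloor\log_2\pi(v)\rfloor)$. Order the rounds by decreasing $\kappa$ and then by increasing $\pi$. Each depth has at most $\ell$ rounds.

Two nodes of equal depth are joined by at most one path. So if distinct edges $e,e'$ enter $v$ and both $r(e),r(e')$ have depth $\kappa(v)$, then $\pi(v)>\pi(r(e))+\pi(r(e'))$. Thus at most one edge entering $v$ has $r(e)$ in the round of $v$. For all the others, $r(e)$ is an input or belongs to an earlier round.

Fix $N$ points and thresholds. Suppose the active branch of every median and ReLU in earlier rounds is fixed at every point. The earlier outputs are then fixed polynomials in the parameters. We treat the next round, of depth $k$, in two steps.

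First fix the branches of the medians fed by inputs or earlier rounds. This needs the signs of $O(N\beta)$ polynomials.

After that, each output in the round belongs, at each point, to a fixed list of $O(\beta)$ polynomials. Indeed, a junction has at most one predecessor in its round, and passing through a median and a ReLU adds at most three candidates to the list. The signs of $O(N\beta^2)$ polynomials therefore fix all remaining branches. At $o$ they also fix the comparisons with the thresholds.

All these polynomials have degree at most $\beta+1$ and involve at most $7b_k$ variables. Multiplying Warren's bound over all steps, shattering implies

$$2^N\le(CN\beta^3)^{14\ell\Lambda}.$$

Since $\Lambda\le\beta^2$, this gives $N\le C\Lambda\ell^2$. ∎

## 4 Hierarchical Construction of a Shattered Set

From now on $n\le5\beta$, so $\log_2n\le C\ell$. Basis paths of small depth will be handled by a single cut. For those of large depth, the upper level of the construction splits the graph into an initial part and disjoint chains. The lower level stores real numbers in the initial part, and the chains extract many labels from each number.

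Assign the *knots* $\tau_u=n,n-1,\dots,1$ to the nodes in topological order, and let $t\in[0,n+1]$.

**Property 2** Suppose $v$ receives $\min(t,\tau_u)$ from $d$ different nodes $u$. With its bias, it can form the function that takes any prescribed values at $0$ and at these knots, interpolates linearly, and is constant after the largest knot. List these knots in increasing order, and call the even-numbered ones, except the largest knot, the *peaks* of $v$. There are at least $(d-2)/2$ peaks, and both neighbors of each peak in the list are non-peaks.

### 4.1 Shattering across one cut

**Lemma 4** Let $A$ be a set of nodes that contains all inputs, omits $o$, and is closed under taking predecessors. If $M$ edges leave $A$, then $\operatorname{VCdim}(G)\ge cM/\ell$.

**Proof:** Give each node outside $A\cup\{o\}$ one outgoing edge. This forms a tree directed toward $o$. At each non-leaf, call one edge arriving from a largest subtree heavy, and call the others light. The heavy edges divide the tree into paths, and each route to $o$ has at most $\log_2n$ light edges.

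For some $i$, the heavy paths separated from $o$ by exactly $i$ light edges receive $M_1\ge cM/\ell$ edges from $A$. Call these paths *lanes*. No lane lies on the route of another. Order the lanes arbitrarily, and order their nodes lane by lane in the direction of the edges.

Each lane node $v$ gets a sign $\varepsilon_v$ and a function $S_v(t)$, formed from its bias and its edges from $A$. This function will be nonzero at all sample points. Say that $v$ *fires* when $S_v>0$. On a lane $v_1,\dots,v_q$, use the pre-activations

$$p_1=\varepsilon_{v_1}S_{v_1},\qquad p_j=\varepsilon_{v_j}\bigl(S_{v_j}+L\,\sigma(\varepsilon_{v_j}p_{j-1})\bigr).$$

For large $L$, the sign of $p_q$ at each sample is the sign $\varepsilon_v$ of the last firing node. It is $-\varepsilon_{v_1}$ if no node fires.

Let the $a$-th lane send $L_a\varepsilon_{v_1}\sigma(\varepsilon_{v_1}p_q)$ linearly to $o$, where $1\ll L_1\ll L_2\ll\cdots$, and give $o$ bias $1$. The last lane sending a nonzero value then determines the output sign. If $i=0$, there is just one lane, and the output is $p_q$ itself.

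For a set $X$ of lane nodes, call $v\in X$ *decisive in $X$* if the following holds: when exactly the members of $X$ before $v$ fire, making $v$ fire as well changes the output sign. For independent uniform signs, this has probability at least $1/4$. With probability $1/2$, the first sign of the lane of $v$ opposes the output sign produced by the earlier lanes. Given this, firing $v$ changes the sign of $p_q$ with probability at least $1/2$.

Choose numbers $r_v\in(0,1/(4n))$ that strictly decrease along the order.

Suppose first that at least $M_1/4$ lane nodes have an edge from $A$. Let $X$ be the set of these nodes, and fix signs making a quarter of them decisive. Let all nodes of $A$ output $t$. Put $S_v=r_v\pm\eta-t$ on $X$, with $\eta>0$ small, and $S_v=-1$ elsewhere. For each decisive $v$, its choice of $\pm$ sets the label at $t=r_v$ and changes no other label. So $M_1/16$ points are shattered.

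Otherwise, let each $u\in A$ output $\min(t,\tau_u)$. This is possible because knots decrease along edges. The lane nodes have at least $M_1/4$ peaks in total. Let $X_u$ be the set of lane nodes with peak $\tau_u$. Fix signs so that $v$ is decisive in $X_u$ for at least $M_1/16$ pairs $(u,v)$.

Give $S_v$ the value $-1$ at $0$ and at its non-peak knots. Choose its value at each peak $\tau_u$ so that the next zero is $\tau_u+r_v\pm\eta$. Gaps between knots lie between $1$ and $n$, so $v$ fires only within distance $1/4$ of its peaks. The independent choices of $\pm$ now shatter the points $\tau_u+r_v$ of the decisive pairs. ∎

### 4.2 Storing real numbers in an arbitrary subnetwork

Let $Z$ be a set of hidden nodes, none of which reaches another. Let $K$ be the subgraph induced by $Z$ and its ancestors. The *excess* of $K$ is its number of free edges. Form $K^*$ by adding the virtual source $s$, and a virtual sink $s'$ with an edge from each $z\in Z$.

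**Definition 5** (encoder) An encoder of size $D$ on $K$ consists of a fixed input curve and weights depending on $y\in\mathbb R^D$ near $0$. Each $z\in Z$ supplies a continuous function $f_z(t,y)$, which is an affine function of its output. We require points $t_1,\dots,t_D$ and nodes $z_1,\dots,z_D\in Z$ such that:

1. $f_{z_i}$ is continuously differentiable near $(t_i,0)$, with nonzero $t$-derivative;
2. $f_{z_i}(t_i,0)$ is an integer in $[0,3n]$;
3. the matrix $\bigl(\partial_{y_j}f_{z_i}(t_i,0)\bigr)_{i,j}$ is invertible.

**Definition 6** (ear sequence) Start with only $s,s'$ covered. An *ear* is a path in $K^*$ with covered ends and a nonempty interior of uncovered nodes. Adding the ear covers its interior. Let $\rho$ be the largest number of ears that can be added in succession.

**Lemma 5** $K$ has an encoder of size $\rho$.

**Proof:** Use only the edges of a longest ear sequence. Give the last edge of ear $i$ a weight $w_i>0$, and give all other ear edges weight $1$. Let the first interior node of ear $i$ output $\sigma(p(t)-p(i))$, where $p$ is its weighted input sum. Other nodes output their weighted input sums. For a covered $z\in Z$, let $f_z$ be twice the weighted signal on $(z,s')$. For any other $z$, put $f_z=0$.

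By induction in topological order, every interior node of ear $i$ vanishes for $t\le i$ and strictly increases for $t\ge i$. On $i<t<i+1$, all outputs are affine in $t$, polynomial in $w_1,\dots,w_i$, and independent of the later weights. The biases of ears $1,\dots,i$ do not depend on $w_i$.

Continue ear $i$ to $s'$ through earlier ears, and let $z_i$ be the last node before $s'$. Then $\partial f_{z_i}/\partial w_i>0$ on $(i,i+1)$. So the Jacobian with respect to $w$ is triangular and invertible for any choice of $t_i\in(i,i+1)$.

As the base point, take $w_i=1$ on edges into $s'$ and $w_i=\eta$ otherwise. As $\eta\to0$, each interior node of ear $i$ tends uniformly to $\sigma(t-i)$. For small $\eta>0$, the function $f_{z_i}$ therefore takes an odd integer value at some $t_i\in(i,i+1)$, with positive slope. This value is at most $2n+1$. Let $y$ be the displacement of $w$ from the base point. ∎

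When $\rho$ is small, the excess must be concentrated on few nodes.

**Lemma 6** If $K$ has excess $b$, then some set of at most $6\rho$ nodes of $K$ spans at least $b-\rho$ edges.

**Proof:** Repeatedly add a shortest ear until all nodes are covered. Call the unused edges *chords*. Every virtual edge is used. The graph $K^*$ has $|K|+b+|Z|$ edges, and the ears use at most $|K|+\rho$. So there are at least $b-\rho$ chords.

Let $V_1$ and $V_2$ be the sets of first and last interior nodes of the ears. Every chord has its head in $V_1$ or its tail in $V_2$. Otherwise, it would shorten the ear that covered the later of its two ends.

Let $N$ be the set of nodes of $K$ with an edge into $V_1$. We show that $|N|\le2\rho$. For each $u\in N$, fix one such edge. For each $v\in V_1$, fix a path to $s'$ and stop it at its first node in $N$, if there is one, possibly $v$ itself. Let $N_0$ be the set of these stopping nodes, so $|N_0|\le\rho$.

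For $u\in N\setminus N_0$, take any path from $s$ to $u$. Continue it to $s'$ by alternating the fixed edges and the fixed paths. After $u$, this path meets $N$ only in $N_0$. List these paths in the topological order of $u$. Each contains a node missed by all earlier ones, namely $u$, and so contributes a new ear. Hence $|N\setminus N_0|\le\rho$.

Reversing all edges shows likewise that $V_2$ has at most $2\rho$ successors in $K$. These successors, together with $V_1$, $V_2$ and $N$, contain both ends of every chord. ∎

**Lemma 7** Let $Y$ be a set of $M$ edges of $K$ spanned by $\nu$ nodes, with $M\ge C\nu\ell^2$. Then there is $Y'\subseteq Y$ with $|Y'|\ge cM/\ell$ such that every tail of $Y'$ is reached from $s$ by a path containing no head of $Y'$.

**Proof:** Degrees below are counted in the current edge set. For some $d$, the heads of in-degree in $[d,2d)$ receive $M_1\ge cM/\ell$ edges. Keep only these edges, and put $\delta=M_1/(4\nu)$.

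Repeatedly delete the edges entering a head of in-degree below $d/4$, or leaving a tail of out-degree below $\delta$. Each kind of deletion removes at most $M_1/4$ edges in total. So $M_2\ge M_1/2$ edges remain, with at most $M_2/\delta$ tails.

For each remaining tail $u$, fix a path from $s$ to $u$. Let $\phi(u)$ be its last node that is a remaining head, or $s$ if there is none. Call a head *popular* if it equals $\phi(u)$ for more than $4d/\delta$ tails. There are at most $M_2/(4d)$ popular heads, and they receive at most $M_2/2$ edges.

Mark $s$ and all popular heads. Mark each other head independently with probability $1/2$. Among the remaining edges $(u,v)$ into a fixed head $v$, either some $\phi(u)$ is surely marked, or $\phi(u)$ takes at least $\delta/16$ values. Hence, except with probability $n2^{-\delta/16}<1/16$, every head has a predecessor $u$ with $\phi(u)$ marked. In that event, topological induction shows that each marked head is reached from $s$ by a path containing no unmarked head.

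Let $Y'$ consist of the remaining edges $(u,v)$ with $\phi(u)$ marked and $v$ unmarked. Acyclicity gives $\phi(u)\ne v$, so $\mathbb E|Y'|\ge M_2/8$. Thus $|Y'|\ge M_2/16$ with probability at least $1/16$. Some marking has both properties. ∎

**Lemma 8** Let $Y$ be a set of $M$ edges of $K$, with tail set $F$ and head set $W$. Suppose that every node of $F$ is reached from $s$ by a path missing $W$, and that every node of $W$ reaches $s'$ by a path missing $F$. Then $K$ has an encoder of size at least $M/2-|W|$.

**Proof:** Choose a forest of *routes* from $W$ to $Z$ that misses $F$, with at most one outgoing edge per node. Choose a tree of *feed paths* from $s$ to $F$ that misses $W$. Neither uses an edge of $Y$. Give route edges weight $1$, and give the other non-virtual feed edges weight $\eta\ge0$.

Inputs outside $F$ output $t$. Other nodes outside $F\cup W$ output their weighted input sums. Each $v\in W$ outputs

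$$h_v=\sigma\bigl(S_v(t)+\text{the sum of its route inputs}\bigr),$$

where $S_v$ is formed from the edges of $Y$ as in Property 2. For now, prescribe that each $u\in F$ outputs $\min(t,\tau_u)$. Step 2 justifies this prescription.

*Step 1: the case $\eta=0$.* Start with every node of $W$ outputting zero, and define the functions $S_v$ in reverse topological order. Let $f_z$ be the output of $z$. We maintain that, at every knot, the output at the end of each route is an integer between $0$ and the number of nodes already treated.

Suppose the route of the next node $v$ ends at $z$. Let $\tau$ be a peak of $v$, and let $q$ be the current value of $f_z(\tau)$. The output of $z$ is a continuous, nondecreasing and unbounded function of $h_v$. So we can choose $S_v(\tau)>0$ to raise $f_z(\tau)$ to $q+1$.

Make $S_v$ very negative at $0$ and at its non-peak knots. Then $S_v<0$ outside arbitrarily small neighborhoods of the peaks. Take these neighborhoods to have radius below $1/4$, to miss all intervals selected so far, and to satisfy $f_z<q+1/4$ before the change.

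In the neighborhood of $\tau$, select a closed interval $I_{v,\tau}$ that the new $f_z$ maps onto $[q+0.3,q+0.7]$. This interval omits $\tau$. On it, $f_z$ has strictly increased, so all nodes of $W$ on the route of $v$, including $v$, have positive pre-activation. When the construction is complete, all nodes of $W$ preceding $v$ have negative pre-activation on $I_{v,\tau}$.

*Step 2: small $\eta>0$.* By continuity, these strict inequalities persist for small $\eta$ and for small changes of the functions $S_v$.

Consider a non-input node $u\in F$. For $t\le\tau_u$, every node of $W$ preceding $u$ outputs zero, because its peaks are at least $\tau_u+1$. Every node of $F$ preceding $u$ outputs $t$. So the input of $u$ equals $at$, where the feed path ensures $a>0$.

For $t\ge\tau_u$, every node preceding $u$ outputs at least its value at $\tau_u$. The input of $u$ is then at least $a\tau_u$. Dividing by $a$ and taking the minimum with $\tau_u$ gives exactly $\min(t,\tau_u)$, as prescribed.

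*Step 3: the sample points.* Perturb the biases of $W$ slightly, in topological order, so that each of their piecewise linear pre-activations has finitely many zeros. Call these zeros, the knots and the ends of the domain *exceptional*.

Choose $\omega\in(0.4,0.6)$ that is not congruent modulo $1$ to a value of any $f_z$ at an exceptional point. In each $I_{v,\tau}$, take a point where $f_z=q+\omega$. There the output is smooth. Its slope is nonzero, since a constant piece would carry the same value to an exceptional point. Subtracting $\omega$ from all $f_z$ gives conditions 1 and 2.

Let $y_{v,\tau}$ perturb the peak value $S_v(\tau)$. The resulting derivative is positive at the sample in $I_{v,\tau}$, because the route is active and all route and feed weights are positive. It vanishes at the other samples of $v$ and at the samples of all later nodes. The Jacobian is therefore triangular and invertible. Finally, the number of peaks is at least $M/2-|W|$. ∎

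**Lemma 9** If $K$ has excess $b$, it has an encoder of size at least $cb/\ell^3$.

**Proof:** Fix a large constant $C_1$. If $\rho\ge b/(C_1\ell^3)$, use Lemma 5. Otherwise, Lemma 6 gives at least $b/2$ edges on $\nu\le6b/(C_1\ell^3)$ nodes. Apply Lemma 7, and then apply it again with all edges of $K^*$ reversed. The first conclusion survives passing to a subset. We obtain $M\ge cb/\ell^2\ge4\nu$ edges that satisfy Lemma 8, and hence an encoder of size at least $M/4$. ∎

### 4.3 Extracting labels along disjoint chains

Let $U_j=\{v:\kappa(v)\ge j\}$, and let $Z_j$ be the set of nodes of $U_j$ with no successor in $U_j$. Every node of $U_j$ reaches $Z_j$. For $h\le j$, every node of $Z_j$ starts a chain of $h$ diamonds that ends in $Z_{j-h}$.

**Lemma 10** Let $b_k>0$, $R=\lceil2\log_2\beta\rceil+1$ and $h=\lfloor(k-1)/R\rfloor\ge1$. There are $j>h$ and a set $Z\subseteq Z_j$ of hidden nodes such that:

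1. the nodes of $Z$ start pairwise disjoint chains of $h$ diamonds ending in $Z_{j-h}$;
2. the subgraph $K$ of $Z$ and its ancestors has excess at least $b_k/2$.

**Proof:** Put a token of weight one at the head of each free edge counted by $b_k$. Move each token forward to $Z_k$. Perform the following round for $j=k,k-h,\dots,k-(R-1)h$.

Give each token a chain of $h$ diamonds from its position to $Z_{j-h}$. In order of decreasing weight, accept a token if its chain misses all chains accepted before. If the accepted weight is at least $b_k/2$, stop and let $Z$ be the set of accepted positions.

Otherwise, merge each rejected token into a previously accepted token whose chain meets its own. Move the merged token to the end of the accepted chain. Every original head can still reach the position of its token.

In an unsuccessful round, more than half of the total weight moves into tokens at least twice as heavy as before. So the sum of $w\log_2w$ over the token weights $w$ increases by more than $b_k/2$. This sum starts at zero and never exceeds $b_k\log_2\beta$. Hence one of the $R$ rounds succeeds. ∎

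**Lemma 11** In the situation of Lemma 10, suppose that $K$ has an encoder of size $D$. Put $h_0=\lceil\log_2(6n+1)\rceil$ and $g=h-h_0-1$. If $g\ge1$, then $\operatorname{VCdim}(G)\ge Dg$.

**Proof:** After their first nodes, the chains lie outside $U_j$ and hence outside $K$. Paths from their last nodes to $o$ immediately leave $U_{j-h}$, and so meet neither $K$ nor the chains again. Thus the chains can process the functions $f_z$ separately, and their results can be summed at $o$.

One side of each diamond has an interior node. A diamond can therefore compute any continuous piecewise linear scalar map with one breakpoint, on any bounded set.

Use the first $h_0$ diamonds of each chain for the maps $a\mapsto2^i-|a-2^i|$, with $i=h_0-1,\dots,0$. Their composition $\Phi$ equals the distance to $2\mathbb Z$ on $[0,2^{h_0}]$. For small numbers $\omega_z>0$, put

$$F_z(t,y)=\Phi\bigl(2f_z(t,y)\bigr)-\omega_z.$$

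Move each $t_i$ slightly so that $2f_{z_i}(t_i,0)$ increases by $\omega_{z_i}$. Then $F_{z_i}(t_i,0)=0$. The slopes $\alpha_i=\partial_tF_{z_i}(t_i,0)$ are nonzero, and the matrix $J=(\partial_{y_j}F_{z_i}(t_i,0))$ is invertible. The new $t_i$ depends only on $\omega_{z_i}$. So for almost every choice of the $\omega_z$, we also have $F_z(t_i,0)\ne0$ whenever $z\ne z_i$.

Let $T(a)=3\min(a,1-a)$ and $\varphi=\sigma\circ T^{g+1}$. The function $\varphi$ is positive exactly on the interiors of the $2^g$ intervals at stage $g$ of the middle-thirds Cantor set. Let the rest of the chain from $z$ compute $\varphi(F_z/\delta)$, where $\delta>0$ is small. Take the sample points

$$t_{ir}=t_i+2\cdot3^{-r}\delta/\alpha_i,\qquad 1\le i\le D,\quad1\le r\le g.$$

Given labels $\epsilon_{ir}\in\{0,1\}$, set

$$w_i=\sum_{r=1}^g2(1-\epsilon_{ir})3^{-r}+\tfrac12\,3^{-g},\qquad y=\delta J^{-1}w.$$

As $\delta\to0$,

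$$F_{z_i}(t_{ir},y)/\delta\longrightarrow w_i+2\cdot3^{-r}.$$

This limit is the midpoint of a triadic interval of length $3^{-g}$. If $\epsilon_{ir}=1$, it lies in $(0,1)$ and its first $g$ ternary digits are all $0$ or $2$, so $\varphi$ is positive near it. If $\epsilon_{ir}=0$, its $r$-th digit is $1$, so $\varphi$ vanishes near it.

For $z\ne z_i$, we have $|F_z(t_{ir},y)/\delta|\to\infty$, so that chain contributes zero. There are finitely many labelings, so one $\delta$ works for all of them. The output at $x(t_{ir})$ is positive exactly when $\epsilon_{ir}=1$. ∎

### 4.4 The VC dimension of every architecture

**Theorem 1** There are absolute constants $c,C>0$ such that every network graph $G$ satisfies

$$\frac{c\,\Gamma(G)}{\ell^{8}}\le\operatorname{VCdim}(G)\le\operatorname{Pdim}(G)\le C\,\Gamma(G)\,\ell^{2},\qquad \ell=\log_2\bigl(2(m-H)\bigr).$$

**Proof:** The upper bound follows from Lemmas 2(a) and 3.

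For the lower bound, assume $n\le5\beta$, and choose $k$ maximizing $\Psi=(k+1)b_k$. Summing $b_j\le\Psi/(j+1)$ over $j<\beta$ gives $\Lambda\le C\ell\Psi$. Hence $\Gamma\le C\ell^2\Psi$, and it suffices to prove $\operatorname{VCdim}(G)\ge c\Psi/\ell^6$. Fix a large constant $C_2$.

*Case 1: $k\ge C_2\ell^2$.* Lemma 10 gives chains with $h\ge ck/\ell$ diamonds and a subgraph of excess at least $b_k/2$. Lemma 9 gives an encoder of size at least $cb_k/\ell^3$ on that subgraph. Since $C_2$ is large, $g\ge h/2$ in Lemma 11. Therefore

$$\operatorname{VCdim}(G)\ge c\,kb_k/\ell^4\ge c\Psi/\ell^4.$$

*Case 2: $k<C_2\ell^2$.* Maximality gives $b_{2k+1}\le b_k/2$. So at least $b_k/2$ free edges have heads of depth at most $2k$. By Lemma 2(a), $\lfloor\log_2P\rfloor$ takes at most $C(k+1)\ell$ values on these heads. Hence, for some $\lambda$, the set

$$X=\{v\text{ not an input}:\lfloor\log_2P(v)\rfloor=\lambda\}$$

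contains the heads of at least $M=cb_k/((k+1)\ell)$ free edges.

Each hidden node of $X$ has exactly one incoming skeleton edge. It has at most one successor in $X$, since two would give $P(v)\ge2^{\lambda+1}$. Thus at least $M$ edges enter $X$ from outside.

These edges all leave the set $A$ consisting of the inputs and the nodes with $\lfloor\log_2P\rfloor>\lambda$. Applying Lemma 4 to $A$ gives

$$\operatorname{VCdim}(G)\ge\frac{c\,b_k}{(k+1)\ell^2}=\frac{c\,\Psi}{(k+1)^2\ell^2}\ge\frac{c\,\Psi}{\ell^6}.\qquad∎$$

**Corollary 1** (a) Every network shatters at least $c(m-H)/\ell^8$ points. If each hidden node has at least two incoming edges, it shatters at least $cm/\ell^8$ points.

(b) The VC dimension of a network graph can be approximated within a factor $O(\ell^{10})$ in polynomial time.

**Proof:** For (a), use $\Gamma\ge m-H$, and note that $m\ge2H$ in the second statement. For (b), compute $P(v)=\sum_{(v,u)}P(u)$ in reverse topological order, starting from $P(o)=1$. ∎

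Two examples show that size and depth alone do not give the answer. Take a path of $L$ hidden nodes, and give each node after the first a second incoming edge.

- If these edges come from the input, then $P(v)=1$ at every hidden node. The VC dimension is $L$ up to logarithmic factors, whereas the bound of [11] has order $L^2\log L$.
- If each edge comes from the node two steps earlier, the numbers $P(v)$ are Fibonacci numbers. The VC dimension is $L^2$ up to logarithmic factors.

The two graphs have the same depth, the same number of weights and the same number of basis paths.

## 5 Conclusion

The basis path set has a statistical meaning on every graph. Up to polylogarithmic factors, each basis path contributes one shattered point, and one more for each doubling of the number of its continuations to the output. This determines the VC dimension and the pseudo-dimension of all single-output ReLU architectures to that accuracy.

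The logarithmic exponents are unlikely to be optimal, and for fully connected networks of equal width the bounds of [11] remain sharper. Like the earlier lower bounds, the construction uses weights of unrestricted size and precision. The theorem concerns sample complexity and makes no claim about the speed of training in basis path coordinates.

## References

[1] Q. Meng et al. G-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. ICLR, 2019.

[2] J. Zhu, Q. Meng, W. Chen, Z.-M. Ma. Interpreting basis path set in neural networks. arXiv preprint, 2019.

[3] M. Verbockhaven. Rank and computation of the pathlifting Jacobian of a DAG ReLU network. arXiv:2609.18682, 2026.

[4] M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

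[6] E. Baum, D. Haussler. What size net gives valid generalization? Neural Computation, 1989.

[7] W. Maass. Neural nets with superlinear VC-dimension. Neural Computation, 1994.

[8] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

[9] P. Koiran, E. Sontag. Neural networks with quadratic VC dimension. J. Comput. Syst. Sci., 1997.

[10] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.

[11] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

[12] C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. NeurIPS, 2019.

[13] R. Vershynin. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938, 2020.

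[14] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[15] D. Sleator, R. Tarjan. A data structure for dynamic trees. J. Comput. Syst. Sci., 1983.

[16] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc., 1968.

## Appendix A

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $n,\ m,\ H$ | numbers of nodes, edges and hidden nodes |
| $\beta=m-H$ | number of basis paths |
| $\ell$ | $\log_2(2\beta)$ |
| $P(v)$ | number of paths from $v$ to the output $o$ |
| $\Gamma$ | sum of $1+\log_2P(\operatorname{head}e)$ over the basis paths $p_e$ |
| $\kappa(v)$ | diamond depth of $v$ |
| $b_k,\ \Lambda$ | number of free edges with heads of depth at least $k$, and $\sum_kb_k$ |
| $\tau_u$ | knot of node $u$ |
| $s,\ s'$ | virtual source and virtual sink |
| $K$ | subgraph of $Z$ and its ancestors |
| $\rho$ | largest length of an ear sequence in $K^*$ |
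| $U_j,\ Z_j$ | nodes of depth at least $j$, and the sinks among them |
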